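# Near-Optimal Aggregation Without Network Forecasts for Non-Convex Federated Learning on IID Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client-edge-cloud Federated Learning (CEC-FL) systems decide where and how often to aggregate by extrapolating measured computation and communication speeds. In a dynamic network such forecasts can be arbitrarily wrong. This paper bounds their value for smooth non-convex losses and IID data, when the network evolves arbitrarily but independently of the training randomness. The benchmark is the best algorithm that knows the entire future of the network and has the same opportunities to compute and transmit. On a fixed client-edge-cloud tree, a rule that measures no speeds and sends two vectors per message matches the benchmark's worst-case squared gradient norm within a constant factor. On arbitrary dynamic networks with $N$ nodes, a randomized rule with unrestricted message length matches it within $O(\sqrt{\log N})$, provided that training needs at least $\sqrt{\log N}$ steps. Among minibatch methods with unrestricted messages, the optimal factor lost in the number of steps is $\Theta(\log\log N)$, where the lower bound holds for batch sizes between $\log\log N$ and $2^{\sqrt{\log N}}$.**

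***Index Terms*—Aggregation frequency, client-edge-cloud, competitive analysis, dynamic networks, federated learning.**

## I. Introduction

Federated Learning (FL) [2] trains one model on many devices. In CEC-FL [3], edge servers sit between the clients and the cloud. An update can therefore be made by one client, by the clients of one edge, or by the whole system. A larger group reduces gradient noise faster but takes longer to coordinate.

However, the best group changes with the network. HierFAVG [3] and hierarchical SGD [4] fix the aggregation frequencies, and RAF [5] fits them to node capabilities. FedAda, by Luo et al. [1], recomputes them in every global round, assuming that the status measured in one round remains roughly valid in the next. This assumption raises a basic question. If nothing about the future of the network can be predicted, how much training performance is necessarily lost?

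The loss could plausibly be large. A client must choose where to evaluate its gradient before it knows whose gradients will be combined with its own. Groups that lose contact develop different models, and for a non-convex loss neither these models nor their gradients can safely be averaged. A planner who knows the future can arrange all of this in advance.

In this paper, we show that the loss is small. We consider smooth non-convex losses, IID data, and networks whose evolution is independent of the training randomness. The main contributions are as follows:

- For a fixed tree of depth $D$, we give a forecast-free rule that is $O(D)$-competitive with every clairvoyant algorithm (Theorem 2). For CEC-FL the ratio is an absolute constant. Each message contains two vectors.
- For arbitrary dynamic networks, including those with roaming clients, we give an $O(\sqrt{\log N})$-competitive rule (Theorem 3). It uses shared randomness and messages of unrestricted length, and it assumes that at least $\sqrt{\ln N}$ steps are needed.
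- For minibatch methods with unrestricted messages, we determine the value of foresight up to a constant factor. An online rule loses a factor $O(\log\log N)$ in the number of steps (Theorem 4). This is unavoidable for batch sizes between $\log\log N$ and $2^{\sqrt{\log N}}$ (Theorem 5).

Section II reviews earlier work. Sections III and IV describe the system and the problem. Section V bounds what a clairvoyant algorithm can achieve, and Section VI presents the algorithms. Section VII evaluates them analytically, and Section VIII concludes.

## II. Related Work

Work on aggregation frequency in CEC-FL [1], [3], [4], [5] analyzes or tunes particular averaging schemes. It does not compare them with the best possible algorithm on the same network.

Such comparisons come from the study of time complexity. Rennala SGD [6] is optimal for fixed computation times. Tyurin [7] extends this to arbitrarily varying speeds, with communication still free. Tyurin [9] treats a given graph with fixed bandwidths.

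The closest work is Fragile SGD, by Tyurin and Richtárik [8], which allows communication delays on a general graph. Its near-optimality requires static bounds on all times, together with a pivot node and spanning trees chosen from those bounds. The authors suggest that this knowledge is the price of optimality. Their lower bound covers zero-respecting algorithms and loses a factor $\log N$. Their guarantee under changing times keeps one pivot and has no matching lower bound.

Several of our tools are borrowed. Describing a parallel computation by its dependency graph follows Woodworth et al. [10]. Our hard function adapts the chains and soft projection of [11], [12], with dense Gaussian noise in place of Bernoulli noise. Our progress measure resembles a threshold logical clock [13], and following the most advanced model resembles the longest-chain rule [14]. Algorithm 2 uses the Poisson matching lemma [15] and entropy telescoping for random walks [16]. Algorithm 3 adapts sifting from randomized leader election and consensus [17], [18].

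In summary, these optimality results need either free communication or a network that is static and known. We remove both requirements.

## III. Overview of the System

### A. Learning Problem

The system has $N\ge2$ nodes, counting clients and servers. The data are IID, so every client has a stochastic gradient oracle for the same loss $f:\mathbb R^d\to\mathbb R$. Training starts at $x_0=0$ and seeks a point $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$.

### B. Training Process

A *schedule* describes the behavior of the network. It gives each client a list of disjoint time intervals, called *samples*. The client chooses a query point at the start of a sample and receives one stochastic gradient, the *answer*, at its end. The schedule gives each ordered pair of nodes a possibly empty list of *transmission slots*, each with a departure time and a later arrival time. Messages on one link do not overtake each other. Finally, it names an output node and a deadline, which together form the output event $\top$.

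The schedule is finite and is fixed before training. Otherwise it is arbitrary, so it can describe stragglers, outages and roaming.

We write $u\prec v$ if the answer of sample $u$ can reach $v$ before $v$ starts, where $v$ is a sample or $\top$. These samples $u$ form the *past* of $v$. We discard all samples outside the past of $\top$.

A *clairvoyant* algorithm knows the schedule, may randomize, and may send messages of any length. In an *online* algorithm, each node acts only on what it has observed so far. The nodes know $N$, the problem parameters and a shared random string.

*Choice of timing:* One may instead specify time-varying speeds and bandwidths, and let the benchmark choose when to compute and when to transmit uncompressed vectors. This reduces to our model with a constant amount of extra capacity. Run the online clients back to back at twice the speed. Run each link back to back at four times the bandwidth, with two vectors per slot and ignoring short headers. Every computation or transmission of the benchmark then contains a whole sample or slot. The benchmark can therefore be simulated on the resulting schedule.

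### C. Forecast-Free Control: Motivation and Basic Idea

*Motivation:* Gradients are easy to combine when they were evaluated at the same model. The difficulty is for clients to agree on a model before they know which of them will meet.

*Basic idea:* On a tree, each client follows the most advanced model it knows and breaks ties in favor of the highest tier. Only $D$ disagreements can occur in a row. On a general network, we trace information backward in time. If it comes from few samples, a shared lottery produces agreement quickly. If it comes from very many, their average is so accurate that separate groups can follow nearly the same trajectory for many steps.

## IV. Competing With a Clairvoyant Algorithm: Problem Formulation

### A. Progress Model

Fix an integer $B\ge1$. The *depth* $d_B(v)$ is the largest $k\ge0$ such that either $k=0$ or at least $B$ samples $u\prec v$ have $d_B(u)\ge k-1$. Depth is nondecreasing along $\prec$ and nonincreasing in $B$. *Layer* $k$ is the set of samples of depth exactly $k$.

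*Lemma 1:* (i) Every layer has at most $NB$ samples. (ii) If $d_B(v)>k$, then at least $B$ samples of layer $k$ precede $v$. (iii) For every integer $\lambda\ge1$, we have $d_{\lambda B}(v)\ge\lfloor d_B(v)/\lambda\rfloor$.

*Proof:* A client's $(B+1)$-st sample in one layer would have greater depth, which gives (i). For (ii), take a minimal $w\preceq v$ with $d_B(w)>k$. It has $B$ predecessors of depth at least $k$, and by minimality their depth is exactly $k$.

For (iii), suppose $d_B(v)\ge\lambda(k+1)$. By (ii), layers $\lambda k,\dots,\lambda k+\lambda-1$ contain at least $\lambda B$ predecessors of $v$. By induction on $k$, each has $d_{\lambda B}\ge k$. Hence $d_{\lambda B}(v)\ge k+1$. ∎

### B. Mathematical Formulation

Let $\mathcal F(L,\Delta,\sigma)$ be the class of losses and oracles, in all dimensions, that satisfy Assumptions 1–3 below. An algorithm *solves* this class to accuracy $\epsilon$ on a schedule if, on every instance, $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$.

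Completion times cannot be compared by a ratio, because the network may freeze just after the benchmark finishes. We therefore compare what is achieved by the same deadline.

*Definition:* An online algorithm is *$\Gamma$-competitive* if it solves $\mathcal F(L,\Delta,\sigma)$ to accuracy $\epsilon$ on every schedule on which some clairvoyant algorithm does either of the following:

- solves $\mathcal F(L,\Delta,\sigma)$ to accuracy $\epsilon/\sqrt\Gamma$;
- solves $\mathcal F(L,\Gamma\Delta,\sigma)$ to accuracy $\epsilon$.

Throughout, we assume $L\Delta\ge\epsilon^2$ and put

$$K=\lceil 24L\Delta/\epsilon^2\rceil,\qquad b=1+\lfloor 12\sigma^2/\epsilon^2\rfloor. \tag{1}$$

## V. Convergence Analysis

We use three standard assumptions.

*Assumption 1 (Smoothness and Initial Gap):* The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

*Assumption 2 (Unbiasedness):* Each answer uses an independent random seed. Its mean is $\nabla f$ at the query point.

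*Assumption 3 (Bounded Variance):* Each answer has variance at most $\sigma^2$.

A *model of height $t$* is a sequence $x_0,\dots,x_t$ with $x_{s+1}=x_s-g_s/L$. Querying a model means querying its last point. The model is *sound* if $\mathbb E\|g_s-\nabla f(x_s)\|^2\le\sigma^2/b$ for every $s$. The expectation is over the gradient noise, with the algorithm's coins fixed. In our algorithms, the choice of samples to average never depends on their answers. A step that averages at least $b$ answers at its own starting point is therefore sound.

*Lemma 2:* Take a sound model of height at least $K$, and let $t^*$ be uniform on $\{0,\dots,K-1\}$. Then $\|\nabla f(x_{t^*})\|\le\epsilon$ with probability at least $5/6$.

*Proof:* Smoothness gives

$$f(x_{s+1})\le f(x_s)-\frac{\|\nabla f(x_s)\|^2}{2L}+\frac{\|g_s-\nabla f(x_s)\|^2}{2L}.$$

Summing yields $\mathbb E\|\nabla f(x_{t^*})\|^2\le2L\Delta/K+\sigma^2/b\le\epsilon^2/6$. Apply Markov's inequality. ∎

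We next build a hard loss. Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. On $\mathbb R^q$, put $r(y)=(1+\|y\|^2/4)^{-1/2}$ and $\rho(y)=r(y)y$, so that $\|\rho(y)\|<2$. For $x=(x^1,\dots,x^{K_0})$ with blocks in $\mathbb R^q$, and vectors $u_k\in\mathbb R^q$, define

$$F(x)=\frac{\|x\|^2}{8}-\sum_{k=1}^{K_0}\psi(z_{k-1})(z_k+3),\qquad z_0=1,\quad z_k=\langle u_k,\rho(x^k)\rangle. \tag{2}$$

*Lemma 3:* There are absolute constants $L_1,c_1>0$ with the following property. If all $\|u_k\|\in[0.9,1.1]$, then $\nabla F$ is $L_1$-Lipschitz, $F(0)-\inf F\le6K_0$, and $\|\nabla F(x)\|\ge c_1$ whenever $z_{K_0}<1$.

*Proof:* Each summand lies in $[0,6]$, involves at most two adjacent blocks, and has a bounded Hessian. This proves the first two claims.

Let $k$ be the first index with $z_k<1$, and write $y=x^k$, $u=u_k$. Block $k$ of the gradient is $y/4-aD\rho(y)u$, where $a$ lies between $1$ and an absolute constant. Here $D\rho(y)=r(I-r^2yy^{\mathsf T}/4)$.

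Suppose this vector vanishes and $z_k\le1$. Then $y$ is parallel to $u$, so $y=4ar^3u$ and $z_k=4ar^4\|u\|^2$. Also $\|\rho(y)\|=z_k/\|u\|\le1/0.9$, so $r^2=1-\|\rho(y)\|^2/4\ge0.69$. This forces $z_k>1.5$, a contradiction.

The vector depends only on $a$ and on the configuration of $y,u$ in a plane. Its norm tends to infinity with $\|y\|$. By compactness, the norm has a positive absolute lower bound. ∎

These facts limit every algorithm, even one that knows the schedule.

*Theorem 1:* There is an absolute constant $c_0>0$ such that the following holds. If a clairvoyant algorithm solves $\mathcal F(L,\Delta,\sigma)$ to accuracy $\epsilon$ on a schedule, then

$$d_{B_0}(\top)\ge K_0,\qquad B_0=1+\lfloor c_0\sigma^2/\epsilon^2\rfloor,\quad K_0=\lfloor c_0L\Delta/\epsilon^2\rfloor. \tag{3}$$

*Proof:* Suppose $d_{B_0}(\top)<K_0$. Draw independent $u_k\sim\mathcal N(0,I/q)$, and put $s=c_1\sigma/(2\epsilon)$. For small $c_0$, we have $s^2\ge25(B_0-1)$.

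*The oracle:* The *frontier* of a query is $j=1+\max\{k:z_k>1/2\}$. If $j\le K_0$, block $j$ of the gradient is $x^j/4-\psi(z_{j-1})D\rho(x^j)u_j$. In this block only, the oracle replaces $u_j$ by $u_j+s\xi$. The vector $\xi\sim\mathcal N(0,I/q)$ is drawn independently for each sample and block. This oracle is unbiased and has variance at most $s^2$.

*A simulated run:* Answer each sample of depth $k$ using only the first $k+1$ summands of (2), with the frontier computed from $z_0,\dots,z_k$. Call a query or output of depth $k$ *premature* if $z_j>1/2$ for some $j>k$. If nothing in the simulated run is premature, then it coincides with the real run.

Fix an event $v$ of depth $k$ in the simulated run. For $j\ge k+2$, its point is independent of $u_j$, so $z_j\to0$ in probability as $q\to\infty$.

Now let $u=u_{k+1}$. The only answers in the past of $v$ that involve $u$ belong to its $n\le B_0-1$ predecessors of depth $k$. The $i$-th of them involves $u$ only through a vector $y_i=u+s\xi_i$ and a scalar $\langle u,\rho_i\rangle$, where $\rho_i$ is $\rho$ of its query block.

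Condition on the $y_i$, the coins, the other hidden vectors and the other noise vectors. Then $u=\mu+\tau g$ with $\tau\le1$ and $g\sim\mathcal N(0,I/q)$. The posterior mean is $\mu=\sum_i y_i/(n+s^2)$, or zero if $n=0$. Unconditionally it is an isotropic Gaussian with $\mathbb E\|\mu\|^2\le1/25$. Hence $\|\mu\|\le0.22$ with probability tending to one.

List the $\rho_i$ in an order consistent with $\prec$, followed by the corresponding vector of $v$. Each is determined by the earlier scalars. By Gram–Schmidt orthogonalization, the squared projection of $g$ on their span is dominated by $\chi^2_{B_0}/q$. Thus $z_{k+1}\le0.44+o(1)$ with probability tending to one.

A union bound shows that, for large $q$, with probability at least $0.9$ nothing is premature and all $\|u_k\|\in[0.9,1.1]$. By Lemma 3, some fixed admissible choice of the $u_k$ then gives $\|\nabla F(\hat x)\|\ge c_1$ with probability greater than $1/3$.

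*Scaling:* Apply this argument to

$$f(x)=\frac{4L_1\epsilon^2}{c_1^2L}\,F\!\left(\frac{c_1L}{2L_1\epsilon}x\right).$$

Gradients and noise are multiplied by $2\epsilon/c_1$. For small $c_0$ the instance belongs to $\mathcal F(L,\Delta,\sigma)$, and the algorithm fails on it. ∎

*Corollary 1:* Let $\gamma\ge1$, and let $B$ be at most an absolute constant times $b$. If an online algorithm solves $\mathcal F(L,\Delta,\sigma)$ to accuracy $\epsilon$ whenever $d_B(\top)\ge\gamma K$, then it is $O(\gamma)$-competitive.

*Proof:* In both cases of the definition, Theorem 1 and monotonicity in $B$ give $d_{B_0}(\top)\ge\lfloor c_0\Gamma L\Delta/\epsilon^2\rfloor$. Since $B\le\lambda B_0$ for an absolute integer $\lambda$, Lemma 1(iii) completes the proof. ∎

## VI. Aggregating Without Forecasts: Algorithm Design

### A. Fixed Hierarchies

Suppose that all transmissions follow the links of a rooted tree of depth $D\ge1$. For CEC-FL, $D=2$. Each node knows its ancestors and counts itself among them.

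A node holds a vector $x$ and a *label* $(t,a)$. Here $t$ is the height of its model, and the *sponsor* $a$ is one of its ancestors. The *rank* of the label is

$$(D+1)t-\operatorname{dist}(a,\text{root}).$$

A *pool* is a sum of answers together with their count. A node keeps a pool of its own answers and one reported pool per neighbor. Adopting a new label empties all these pools. Initially every node holds $x_0$ with label $(0,\text{root})$.

**Algorithm 1: Procedure at Node $w$.**

1. *Sample.* Query $x$. Add the answer to the node's own pool if the label has not changed meanwhile.
2. *Receive* a label $(t',a')$, a vector $x'$ and a report.
   - If $a'$ is not an ancestor of $w$ and $t'>t$, adopt $x'$ with label $(t',w)$.
   - If $a'$ is an ancestor of $w$ and the received rank is higher, adopt $x'$ with label $(t',a')$.
   - If the node's label now equals $(t',a')$, store the report in place of the sender's previous one.
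3. *Step.* If $t<K$ and the pools hold at least $b$ answers, let $g$ be their mean. Adopt $x-g/L$ with label $(t+1,w)$.
4. *Transmit.* At a slot to $w'$, form a report from all pools except the one received from $w'$. Send the label, $x$ and the report if the label has changed since the last message to $w'$. Also send them if $t<K$ and the count exceeds $1+1/D$ times the count last sent.

The index $t^*$ of Lemma 2 is drawn in advance, and steps from heights $t\ge t^*$ leave the vector unchanged. At height $K$, the vector is therefore the required output.

The aggregation frequencies are not parameters of this procedure. Steps taken under a client, edge or cloud sponsor play the roles of local updates, local aggregations and global aggregations. Their proportions follow the network.

*Theorem 2:* On every schedule on a tree of depth $D$, Algorithm 1 solves $\mathcal F(L,\Delta,\sigma)$ to accuracy $\epsilon$ if $d_{8b}(\top)\ge(D+1)K$. It is therefore $O(D)$-competitive on these schedules. Each link carries $O(KD^2\log 2b)$ messages of two vectors and a header.

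*Proof:* A sponsor issues each label at most once, so a label determines its vector. Since the network is a tree, no answer is counted twice. All steps are therefore sound.

Rank never decreases at a node. After a transmission slot, the receiver's rank is at least the sender's rank at departure. If the slot was silent, this holds because the same label was delivered earlier or is the initial label. When the sender's sponsor is not an ancestor of the receiver, the receiver is the sponsor's parent and has strictly higher rank. Thus rank is nondecreasing along every route, and equal ranks at its ends imply the same label throughout.

Fix a label $\Lambda$ of height less than $K$. Call a sample a $\Lambda$-sample if it started under $\Lambda$. Suppose that $w$ holds $\Lambda$, and that $n$ $\Lambda$-samples on the side of a neighbor $w'$ can have reached $w$. We claim that the report from $w'$ counts at least $n(1+1/D)^{-j}$ answers, where $j$ is the greatest distance from $w$ to that side.

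Assume $n\ge1$, and consider the last slot from $w'$ that has arrived. At its departure, all $n$ samples could have reached $w'$, and $w'$ held $\Lambda$. By induction on $j$, its outgoing count was at least $n(1+1/D)^{-(j-1)}$. The count last sent is smaller by a factor of at most $1+1/D$, and $w$ has stored it. This proves the claim.

Distances are at most $2D$, and the pools hold fewer than $b$ answers after Step 3. Hence an event of height less than $K$ has fewer than $e^2b<8b$ preceding samples of its own rank. By induction, its rank is at least its depth $d_{8b}$. So $\top$ cannot have height less than $K$. Lemma 2 and Corollary 1 give the first two assertions.

Finally, a node holds at most $(K+1)(D+1)$ labels. Under each, it sends at most $2+\log_{1+1/D}b$ messages to a neighbor. ∎

### B. Arbitrary Dynamic Networks

We now allow every schedule. Nodes forward everything they know, so a sample knows its whole past. Samples are ordered by identifiers whenever a choice among them is needed. Put

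$$h=1+\lceil\sqrt{\ln N}\rceil,\qquad B=\lceil64e^{168}\rceil\,b. \tag{4}$$

We have not tried to make the constant practical. Layers refer to $d_B$.

*Backward walk:* The *parents* of a sample in layer $k\ge1$ are its first $B$ predecessors in layer $k-1$. They exist by Lemma 1(ii). The *backward walk* repeatedly moves to a uniformly random parent. For $j<d_B(v)$, let $\pi_v^j$ be the law of its position in layer $j$ when it starts at $v$. This law can be computed at $v$, and $\pi_v^j(m)\le1/B$ for every $m$.

*Phases:* Divide the layers into *epochs* $(ih^2,(i+1)h^2]$. For each epoch, a shared fair coin selects one row of Table I.

**Table I. The Two Kinds of Epoch**

| Epoch | Phases | Layers per phase | Batch size $n$ | Step limit $H$ |
|---|---|---|---|---|
| Short | $h$ | $h$ | $b$ | $1$ |
| Long | $1$ | $h^2$ | $4^hb$ | $h$ |

Every sample $m$ has an independent *ticket* $E_m\sim\mathrm{Exp}(1)$ and holds a model $X(m)$. Samples in layer $0$ hold and query the initial model.

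**Algorithm 2: Procedure at a Sample $v$ in Phase $(j,j']$.**

1. Choose the *base* $m_v=\arg\min_m E_m/\pi_v^j(m)$ in layer $j$.
2. For each $m\prec v$ in layer $j$, compute the *level* $\ell_m(v)$. This is the largest $\ell\le H$ such that, for every $t<\ell$, at least $n$ samples $u\prec v$ of this phase have $m_u=m$ and $\ell_m(u)=t$.
3. Obtain $X(v)$ by extending $X(m_v)$ by $\ell_{m_v}(v)$ steps. Step $t$ averages the first $n$ answers with base $m_v$ and level $t$.
4. Query $X(v)$.

Levels are nondecreasing along $\prec$. The output node applies Lemma 2 to the highest model it knows. In a long phase, one step may average answers taken at different points. We first check that this is safe.

*Lemma 4:* Every model $X(v)$ is sound.

*Proof:* Fix the coins and a base $m$, whose model is sound by induction. Write $\|\cdot\|_*$ for the root-mean-square norm. Let $y_0,y_1,\dots$ be exact gradient descent from the last point of $X(m)$, with step size $1/L$. Let $x_t(v)$ be the point after $t$ added steps. Put $e_t=\max_v\|x_t(v)-y_t\|_*$, where the maximum is over the samples with base $m$ and level at least $t$. Then $e_0=0$.

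The answers averaged in step $t$ were queried within $e_t$ of $y_t$. Their noise terms are martingale differences in any order consistent with $\prec$. Their mean $g_t$ therefore satisfies

$$\|g_t-\nabla f(y_t)\|_*\le Le_t+\sigma/\sqrt n.$$

It follows that $e_{t+1}\le2e_t+\sigma/(L\sqrt n)$, and so $e_t\le(2^t-1)\sigma/(L\sqrt n)$. For $t<H$, both rows of Table I give

$$\|g_t-\nabla f(x_t(v))\|_*\le(2^{t+1}-1)\sigma/\sqrt n\le\sigma/\sqrt b.\qquad∎$$

Next, fix a sample $v$ in the top layer of a phase $(j,j']$. Let $(U_i)$ be the backward walk from $v$, indexed by layer, and put $M=U_j$. For $j<i<i'\le j'$, define

$$R_{i,i'}=\frac{\pi^j_{U_i}(M)}{\pi^j_{U_{i'}}(M)},\qquad Q_{i,i'}=\pi^i_{U_{i'}}(U_i)\,R_{i,i'}. \tag{5}$$

By Bayes' rule, $Q_{i,i'}$ is the probability of the observed value of $U_i$, given $U_{i'}$ and $M$. Given $U_i$ and $U_{i'}$, the endpoint $M$ has law $\pi^j_{U_i}$. Consequently,

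$$\mathbb E[1/R_{i,i'}]\le1,\qquad \mathbb E(\ln R_{i,i'})_-\le1. \tag{6}$$

The base $m_v$ has law $\pi^j_v$. We can thus couple the walk with the tickets by first drawing the tickets and then drawing the walk conditioned on $M=m_v$.

*Lemma 5:* Let $G_{i,i'}$ be the event that $\ell_M(U_{i'})>\ell_M(U_i)$ or $\ell_M(U_{i'})=H$. Then

$$\Pr(G_{i,i'})\ge\frac14\Pr\!\left(Q_{i,i'}\le\frac1{64n}\right)-\frac3{64}. \tag{7}$$

*Proof:* Omit the superscript $j$. Integrating over the ticket of $m$ gives the matching bound of [15]:

$$\Pr(m_u=m_v=m)=\left(\sum_{m'}\max\left\{\frac{\pi_u(m')}{\pi_u(m)},\frac{\pi_v(m')}{\pi_v(m)}\right\}\right)^{-1}\ge\frac{\pi_u(m)\pi_v(m)}{\pi_u(m)+\pi_v(m)}.$$

Given $M$, the walk and the tickets are independent. Conditioned on the walk, $U_i$ therefore chooses base $M$ with probability at least $1/(1+Z)$. Here $Z=1/R_{i,j'}$, and $\mathbb EZ\le1$ by (6).

Let $A=\{Q_{i,i'}\le1/(64n)\}$ and $p=\Pr(A)$. The Cauchy–Schwarz inequality gives

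$$\Pr(A,\ m_{U_i}=M)\ge\mathbb E\frac{\mathbf 1_A}{1+Z}\ge\frac{p^2}{2}\ge\frac p4-\frac1{32}.$$

Now condition on the tickets and on $U_{i'}=w$. If $m_{U_i}=M$ and $G_{i,i'}$ fails, then $U_i$ is a predecessor of $w$ with base $M$ and level $\ell_M(w)<H$. There are fewer than $n$ such predecessors, since otherwise $w$ would have a higher level. Each one for which $A$ holds has conditional probability at most $1/(64n)$. Subtracting $1/64$ proves (7). ∎

Starting from the top layer of an epoch, follow the bases down to its bottom. The *gain* is the number of steps added along this sequence. It lies in $[0,h]$.

*Lemma 6:* From every fixed sample in the top layer of an epoch, the expected gain is at least $h/50$.

*Proof:* Number the layers $0,\dots,h^2$, and let $(U_i)$ be the backward walk. For the *block* $(ah,(a+1)h]$, put

$$I_a=-\ln\!\Big(B\,\pi^{ah}_{U_{(a+1)h}}(U_{ah})\Big),\qquad p_a=\Pr(I_a\le10h).$$

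These quantities depend only on the walk. We bound the gain under each outcome of the coin.

*Short epoch:* Each block is a phase. Tickets in different layers are independent, so the successive bases have the law of the walk at block boundaries. Within block $a$, the ratios (5) telescope:

$$\sum_{i=ah+1}^{(a+1)h-1}\ln R_{i,i+1}=I_a.$$

By (6),

$$\mathbb E\Big[\mathbf 1_{\{I_a\le10h\}}\sum_i(\ln R_{i,i+1})_+\Big]\le10h+h-1\le21(h-1).$$

Hence some index $i$ satisfies $\Pr(I_a\le10h,\ \ln R_{i,i+1}>168)\le1/8$. Since $Q_{i,i+1}=R_{i,i+1}/B$, the choice (4) gives $\Pr(Q_{i,i+1}\le1/(64b))\ge p_a-1/8$.

The event $G_{i,i+1}$ implies that the phase adds a step. Apply Lemma 5 conditionally on the top sample of each block, and average. The expected gain is at least

$$\sum_{a=1}^{h-1}\left(\frac{p_a-1/8}{4}-\frac3{64}\right). \tag{8}$$

*Long epoch:* The base layer is now $0$. For $1\le a\le h-1$, abbreviate $R_a=R_{ah,(a+1)h}$, and define $Q_a$ and $G_a$ likewise. Telescoping gives

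$$\sum_a\ln R_a\le-\ln B-\ln\pi^0_{U_{h^2}}(U_0).$$

Layer $0$ has at most $NB$ samples. The entropy of $U_0$ is thus at most $\ln(NB)$, and the right side has mean at most $\ln N$. By (6),

$$\sum_a\mathbb E(\ln R_a)_+\le\ln N+h-1\le h(h-1).$$

Therefore $\sum_a\Pr(\ln R_a>8h)\le(h-1)/8$. If $I_a>10h$ and $\ln R_a\le8h$, then

$$Q_a=\frac{R_ae^{-I_a}}{B}\le\frac{e^{-2h}}{B}\le\frac1{64\cdot4^hb}.$$

The gain is at least the number of events $G_a$ that occur. Indeed, each of them raises the level unless the level has reached $h$. By Lemma 5, the expected gain is at least

$$\sum_{a=1}^{h-1}\left(\frac{1-p_a-1/8}{4}-\frac3{64}\right). \tag{9}$$

The unknown probabilities $p_a$ cancel in the average of (8) and (9). This average is $3(h-1)/64\ge h/50$. ∎

We can now prove the main result.

*Theorem 3:* On every schedule with $d_B(\top)>80Kh+161h^2$, Algorithm 2 solves $\mathcal F(L,\Delta,\sigma)$ to accuracy $\epsilon$, using messages of unrestricted length. If $L\Delta/\epsilon^2\ge\sqrt{\ln N}$, it is $O(\sqrt{\log N})$-competitive on all schedules with $N$ nodes.

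*Proof:* Put $S=\lceil80(K/h+2)\rceil$. By Lemma 1(ii), layer $Sh^2$ contains a predecessor of $\top$. The height of its model is the sum of the gains obtained by following bases through $S$ epochs.

Reveal the epochs from the top down. The sample at which we enter an epoch is determined by the later epochs. It is therefore independent of the coin and tickets used in that epoch. By Lemma 6, the gain $Y\in[0,h]$ satisfies, conditionally,

$$\mathbb E e^{-Y/h}\le1-(1-e^{-1})/50\le e^{-1/80}.$$

The height is thus less than $K$ with probability at most $e^{K/h-S/80}\le e^{-2}<1/6$. Lemmas 2 and 4 prove the first assertion. Under the additional hypothesis, $h=O(K)$, and Corollary 1 applies with $\gamma=O(h)$. ∎

### C. Minibatch Methods

In a *minibatch method*, every query is at a model, and every step averages at least $b$ answers queried at the model being extended. Models are identified by their lists of batches. Rennala SGD, Fragile SGD and Algorithm 1 have this form.

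Let $\kappa$ be the greatest length of a chain $C_1\prec\dots\prec C_\kappa\prec\top$ of sets of $b$ samples, where every member of a set precedes every member of the next. The batches of any model form such a chain, and a clairvoyant method can use any chain. So $\kappa$ is exactly the greatest height attainable by a clairvoyant minibatch method.

Put $n_c=N^{(3/4)^c}$. Let $J=O(1+\log\log_2N)$ be the least positive integer with $n_{J-1}\le2^{16}$. For each integer $c\ge0$, every model has an independent shared $\mathrm{Exp}(1)$ *clock*. The model is *marked at stage $c$* if this clock is at most $n_{c\bmod J}^{-1/2}$.

Let $W_t$ be the set of samples that know or form a model of height at least $t$. The *stage* of $v\in W_t$ is the largest $c$ for which there are $p_0\prec\dots\prec p_c=v$ in $W_t$ with at least $b$ samples strictly between consecutive ones.

A *witness of stage $c$* is a pair $(p,C)$ with $p\prec C$ and $|C|=b$, all of whose samples have stage $c$. Every sample of stage greater than $c$ has such a witness in its past, by the minimality argument of Lemma 1(ii).

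**Algorithm 3: Procedure at a Sample $v$.**

1. Let $t$ be the greatest known height. If $b$ known answers were queried at one model of height $t$, extend that model and increase $t$.
2. Compute the stage $c$ of $v$ in $W_t$. If $c=0$, *propose* the first known model of height $t$.
3. If $c>0$, take the first witness $(p,C)$ of stage $c-1$ in the past. If a member of $C$ queried a model marked at stage $c-1$, propose such a model. Otherwise repeat the proposal of $p$.
4. Let $S(v)$ be the set of proposals made by samples $u\preceq v$ of stage $c$. Query the model in $S(v)$ with the smallest stage-$c$ clock.

*Theorem 4:* On every schedule with $\kappa>12\cdot2^{17}JK$, Algorithm 3, using messages of unrestricted length, reaches height $K$ with probability at least $5/6$.

*Proof:* Fix a height $t$ and the clocks of all lower heights. These determine $W_t$ and the models of height $t$. There are at most $N$ such models, because a client forms at most one.

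For the analysis, let all of $W_t$ execute Steps 2–4 at height $t$. This agrees with the real run outside $W_{t+1}$. Hence a sample $z$ belongs to $W_{t+1}$ if $b$ of its predecessors query the same model in this process. Call that event *success*.

A *trial* consists of stages $rJ,\dots,rJ+J-1$ and a fixed sample $z$ of stage at least $(r+1)J$. We show that it succeeds with probability at least $2^{-17}$, whatever the clocks of earlier stages.

Let $Y_c$ be the set of stage-$c$ proposals made by samples preceding $z$. At the start of the trial, it has at most $N$ elements. Suppose $|Y_c|\le n$, where $n=n_{c\bmod J}>2^{16}$. The sets $S(u)$ of this stage are determined by earlier clocks.

Reveal the stage-$c$ clocks in increasing order. Call a witness $(p,C)$ with $C\prec z$ *untouched* at time $\theta$ if no model in $\bigcup_{u\in C}S(u)$ has clock at most $\theta$. Let $T(\theta)$ be the set of proposals of the samples $p$ in untouched witnesses. This set shrinks as $\theta$ grows.

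The proposal of $p$ belongs to $S(u)$ for every $u\in C$. If its clock rings while the witness is untouched, then all of $C$ queries it, and the trial succeeds. By memorylessness, this happens at rate $|T(\theta)|$. Consequently,

$$\Pr\big(\text{no success},\ |T(n^{-1/2})|>n^{3/4}/2\big)\le e^{-n^{1/4}/2}\le2n^{-1/4}.$$

By Markov's inequality, more than $n^{3/4}/2$ members of $Y_c$ are marked with probability at most $2n^{-1/4}$. Every member of $Y_{c+1}$ is either a marked member of $Y_c$ or a member of $T(n^{-1/2})$. Except with probability $4n^{-1/4}$, the trial therefore succeeds or $|Y_{c+1}|\le n^{3/4}$.

These exceptional probabilities sum to at most $1/2$ over the stages with $n>2^{16}$. Outside them, unless the trial has already succeeded, at most $2^{16}$ proposals remain in its last stage. Fix a witness $(p,C)$ of that stage before $z$. The proposal of $p$ has the smallest clock with probability at least $2^{-16}$, and then the trial succeeds. This proves the bound $2^{-17}$.

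Finally, choose $p_i\in C_{2i+1}$ in a longest chain. If $p_i\in W_t$, then $p_{i+k}$ has stage at least $k$. Starting at the first $p_i$ in $W_t$, run trials with targets $p_{i+J},p_{i+2J},\dots$ until one succeeds. Then pass to height $t+1$. Each trial uses fresh clocks and advances at most $J$ indices. By Markov's inequality, $6\cdot2^{17}K$ trials produce $K$ successes with probability at least $5/6$. ∎

## VII. Performance Evaluation

The evaluation is analytical. We first show that Theorem 4 is tight and then examine two families of networks.

### A. The Unavoidable Loss for Minibatch Methods

*Theorem 5:* Let $b\ge2$, and suppose that $J'=\min\{b-1,\lfloor\log_2\log_bN\rfloor-2\}\ge1$. For every randomized online minibatch method and every integer $k\ge1$, there is a schedule on at most $N$ nodes with $\kappa\ge(J'+1)k$ on which the method's expected height is at most $2k$.

For $\log_2\log_2N\le b\le2^{\sqrt{\log_2N}}$, we have $J'=\Omega(\log\log N)$, which matches Theorem 4.

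*Proof:* We build a gadget with servers on tiers $0,\dots,J'$. Tier $c$ has $P_c$ servers, with $P_{J'}=1$. Each server collects one answer from each of its own $b$ clients.

For $c\ge1$, each client of tier $c$ first hears from $\lambda_c=J'^2bP_c$ servers of tier $c-1$. One of these is *common* to all $b$ clients of the same server. The others are *private* to the client. No other sharing occurs. Each private server also transmits to $b-1$ idle clients, so every server below the top has $b$ recipients.

The tiers act in turn, simultaneously within each tier. Client and server identifiers are assigned by uniformly random permutations.

Since $J'<b$, we have $P_{c-1}\le b\lambda_cP_c\le b^4P_c^2$. Thus $b^4P_0\le b^{2^{J'+2}}\le N$. The gadget has at most $2(2b+1)P_0\le N$ nodes.

Repeat the gadget $k$ times with fresh permutations, and let the top server broadcast to all nodes between repetitions. Following common servers gives a chain of $J'+1$ batches in each gadget. Hence $\kappa\ge(J'+1)k$.

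Consider one gadget. Call a model *new* if one of its batches contains a sample of this gadget. Its *origin* is the first such sample in identifier order. A client that queries a new model has heard of the origin through exactly one of its servers. Call the client *lucky* if this server is the common one.

The histories behind a client's servers within the gadget are disjoint and isomorphic. Exchanging the identifiers of two such histories, including the servers' other recipients, preserves the distribution. It also preserves the client's view, if coins and oracle seeds are attached to identifiers. Given that view, the common server is therefore uniform. Some client is lucky with probability at most $\sum_{c\ge1}bP_c/\lambda_c=1/J'$.

Suppose that no client is lucky. On each tier $c\ge1$, a given origin is heard through at most one server. If that server is private, only one sampling client hears it. If it is common, no client queries a model with that origin. Each new model is thus queried at most $J'<b$ times and cannot be extended.

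In this case, the greatest height that can be formed grows by at most one. In every case it grows by at most $J'+1$, since there are $J'+1$ tiers of samples. Its expected growth is therefore at most $2$ per gadget. Averaging over the permutations gives a fixed schedule. ∎

### B. Static Networks

In the setting of [8], client $i$ needs time $\mu_i$ per answer, and the shortest-path delays $\tau_{ij}$ are fixed and symmetric. Put

$$T^*=\min_j\ \min\Big\{t:\sum_i\big\lfloor(t-\tau_{ij})_+/\mu_i\big\rfloor\ge b\Big\}.$$

Up to a constant factor, this is their equilibrium time at the best pivot.

By induction, no event of depth $d_b\ge k$ occurs before time $kT^*$. Conversely, the depth at the best node grows by one within every $3T^*$ time units. One period suffices to reach the contributing clients, one to finish their current samples, and one to collect $b$ new answers.

Suppose that $L\Delta/\epsilon^2$ exceeds both $\sqrt{\ln N}$ and a sufficiently large constant. Theorem 1 and Lemma 1(iii) then give the time lower bound $\Omega(KT^*)$ for all randomized algorithms, without the logarithmic loss in [8]. Algorithm 2 delivers a solution at the best node in time $O(KT^*\sqrt{\log N})$. It knows neither that node nor any speed or delay.

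### C. Networks on Which Minibatch Methods Are Too Slow

Let $N=B^b$, with $B$ as in (4), so that $b=\Theta(\log N/\log\log N)$. Index the clients by strings of $b$ digits in base $B$. In time unit $t$, every client takes one sample. It then transmits to the clients whose indices differ from its own only in digit $t\bmod b$.

After $T$ units, the depth $d_B$ is at least $T$. For $T$ above a large multiple of $\log N$, Algorithm 2 therefore reaches height $\Omega(T/\sqrt{\log N})$ with probability at least $5/6$.

Two samples at most $b$ units apart are joined by at most one route, so fewer than $b$ samples lie between them. Hence $\kappa\le2T/b+2$. On this family, Algorithm 2 makes more sound steps than every clairvoyant minibatch method, by an unbounded factor.

## VIII. Conclusion

For smooth non-convex learning on IID data, forecasts of a network that evolves independently of training have little worst-case value. They are worth a constant factor on a fixed client-edge-cloud tree. With unrestricted messages and $L\Delta/\epsilon^2\ge\sqrt{\ln N}$, they are worth at most $O(\sqrt{\log N})$ on any dynamic network. Among minibatch methods, their worst-case value is $\Theta(\log\log N)$ for the batch sizes stated after Theorem 5.

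We do not know whether a constant ratio against all algorithms is possible on every network, since Theorem 5 covers minibatch methods only. Non-IID data, compressed messages and total resource budgets are also outside the present results.
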